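# An exponential lower bound for semidefinite relaxations of a routing and spectrum allocation polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polytope $RP(D,\bar s)$ keeps the spectrum variables of the DR-AOV formulation of the *routing and spectrum allocation (RSA) problem*. It does not depend on the network, and was introduced as a source of cutting planes. We determine how large a linear or semidefinite extended formulation of a relaxation of this polytope must be in order to detect infeasible instances. Take unit volumes and a fixed power of two $\bar s\ge4$. There is $c>0$ such that, for large $|D|$, every relaxation of size at most $2^{c|D|}$ accepts some network that needs at least $2^{\bar s-1}$ slots. On the same network, branching on variables with this relaxation takes at least $2^{c|D|}$ nodes. The size bound is optimal up to the value of $c$. It is unconditional, allows arbitrary real coefficients, and holds however small the margin by which infeasibility is detected. The proof also gives a strongly exponential lower bound for the semidefinite analogue of monotone linear programs.

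*Keywords:* routing and spectrum allocation; integer programming; extended formulations; semidefinite programming

---

An instance of the *routing and spectrum allocation (RSA) problem* is specified by (i) a digraph $G$, the optical network, (ii) a set $D$ of demands, where demand $i$ has a source, a target and a positive integer volume $v(i)$, and (iii) a number $\bar s$ of slots. A solution gives each demand $i$ a route and a channel of $v(i)$ consecutive slots. Two demands are *in conflict* if their routes share an arc, and then their channels must be disjoint. We write $v_{\min}$ and $v_{\max}$ for the extreme volumes.

The DR-AOV formulation [2] describes the routes by binary flow variables $y_{ie}$, the channel positions by integer variables $\ell_i$, and the order of the channels by binary variables $x_{ij}$. Besides flow conservation, it requires for all $i\ne j$ and all arcs $e$ that

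$$\ell_i+v(i)\le \ell_j+\bar s\,(1-x_{ij}),\tag{1}$$
$$x_{ij}+x_{ji}\le1,\tag{2}$$
$$0\le\ell_i\le\bar s-v(i),\tag{3}$$
$$x_{ij}+x_{ji}\ge y_{ie}+y_{je}-1.\tag{4}$$

Bertero, Kerivin, Marenco and Wagler [1] introduced the convex hull $RP(D,\bar s)$ of the points with $\ell$ integer and $x$ binary that satisfy (1)–(3). They gave polynomially separable families of facets, the telescopic and cycle inequalities. They asked for further families and for their effect in a cutting-plane method. We treat these questions for all families with a small extended formulation at once.

We define a *relaxation of size $r$* to be a set $Q\supseteq RP(D,\bar s)$ of the form $Q=\{\pi(X):X\in\mathcal L,\ X\succeq0\}$. Here $\mathcal L$ is an affine space of real symmetric $r\times r$ matrices and $\pi$ is affine. Diagonal matrices give linear extended formulations, and sizes add under intersection. Let $\mathcal R(G,Q)$ be the linear relaxation of DR-AOV with the additional constraint $(\ell,x)\in Q$. A *refutation tree* is a branch-and-bound tree that branches on single variables and in which $\mathcal R(G,Q)$ is infeasible at every leaf.

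**Theorem 1.** *For every power of two $q\ge4$ there is $c>0$ such that the following holds for all sufficiently large $|D|$, all volumes, and all $\bar s\ge q\,v_{\max}$. For every relaxation $Q$ of $RP(D,\bar s)$ of size at most $2^{c|D|}$ there is an acyclic network $G$, with a source and a target for each demand, such that*

1. *each demand has exactly one route, and each arc lies on at most two routes,*
2. *every allocation uses at least $2^{q-1}v_{\min}$ slots,*
3. *$\mathcal R(G,Q)$ is feasible, and*
4. *every refutation tree has at least $2^{c|D|}$ nodes.*

In [1] the coefficient of $1-x_{ij}$ in (1) is printed as $\bar s-v(i)$. We use $\bar s$ so that (1) is void when $x_{ij}=0$. With the printed coefficient, the theorem and its proof hold for $\bar s\ge(q+1)v_{\max}$.

For fixed $\bar s$ the size bound is optimal up to $c$. The polytope $RP(D,\bar s)$ is the convex hull of at most $\bar s^{|D|}$ cubes, so it has a linear extended formulation of size $O(|D|^2\bar s^{|D|})$ [3]. It decides every instance as in item 1, because the conflicts define a face.

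The theorem covers the families of [1]. Their separation problems are path problems with arc lengths affine in the variables, so node potentials give compact formulations. For fixed $\bar s$ one may also add all valid inequalities on at most $c'|D|$ demands, for a small $c'>0$, and any polynomial number of valid semidefinite constraints of polynomial order. The theorem does not cover cuts chosen after seeing the network from a family with no small extended formulation.

Lower bounds for general linear and semidefinite relaxations of constraint satisfaction problems were proved in [4, 5], and exponential semidefinite bounds were obtained recently [6, 7]. These results judge a relaxation by its optimal values. This does not suffice here, because a relaxation with poor optimal values can still miss the face of the conflicts by an arbitrarily small distance. Removing this margin is a known problem even for linear programs. It was posed by de Oliveira Oliveira and Pudlák [8, Open Problem 1] and by Hrubeš [9, Open Problem 3]; see also [10]. Sheshadri [11] obtains lower bounds for Lovász–Schrijver proofs with squares, and for circuits of linear programs whose bit length is charged. Gläser and Pfetsch [12] treat general branching over a fixed linear program. To our knowledge, no explicit superpolynomial bound without a margin was known for arbitrary semidefinite extended formulations.

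The main new step is Theorem 4. It writes suitable averages of a positive semidefinite matrix function exactly as $PNP^T$, where $P$ has low degree and $N$ is well conditioned on average. Thus all extreme scales are carried by polynomials, where they can be cancelled algebraically. Theorem 6 performs this cancellation. We then construct the networks and prove Theorem 1.

All cubes $\{\pm1\}^I$ carry the uniform measure, with $\langle f,g\rangle=\mathbb E fg$ and $\|f\|^2=\mathbb E|f|^2$. We write $\omega_T=\prod_{j\in T}\omega_j$, and degrees refer to these monomials. The Frobenius norm is $\|\cdot\|_F$, and $B^+$ is the pseudoinverse of $B$.

The coordinates of $\{\pm1\}^{[M]\times[n]}$ form $M$ *blocks* of size $n$. A *selector* $a\in[n]^M$ picks the vector $\omega^a=(\omega_{i,a_i})_{i\in[M]}$. A monomial is *transversal* if it has at most one variable in each block. There are at most $2^Mn^{M-t-1}$ transversal monomials of degree less than $M-t$.

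We define a space $U$ of functions to be *$K$-flat* if $u(\omega)^2\le K\|u\|^2$ for all $u\in U$ and all $\omega$. The following reweighting lemma is due to Cohen et al. [13]. We include a short proof.

**Lemma 2.** *For every space $U$ of functions on a cube and every $K>0$, there is a function $w$ with values in $[0,1]$ such that $wU$ is $K$-flat and $\Pr[w\ne1]\le\dim U/K$.*

*Proof.* Let the vector $u(\omega)$ list a basis of $U$, and let $\eta>0$. Over functions $\lambda$ with values in $(0,1]$, maximize
$$K\,\mathbb E\ln\lambda-\ln\det\Sigma,\qquad \Sigma=\eta I+\mathbb E[\lambda uu^T].$$
The maximum is attained, since the objective tends to $-\infty$ when a value of $\lambda$ tends to zero. At a maximum, $\lambda\,u^T\Sigma^{-1}u\le K$ everywhere, with equality where $\lambda<1$. The left side has mean at most $\dim U$. Hence $\Pr[\lambda<1]\le\dim U/K$ and $\lambda uu^T\preceq K\Sigma$. Both conditions pass to a limit point as $\eta\to0$. Take $w=\sqrt\lambda$. ∎

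The next lemma is an uncertainty principle: a flat space of moderate dimension has no function concentrated on a random subcube. It will be important that $\beta$ can be taken close to $2$.

**Lemma 3.** *Let $0<\varepsilon<1$, $K\ge1$, $\beta=2/(1-\varepsilon)$ and $b_M=\beta+\dots+\beta^M$. Let $U$ be a $K$-flat space of dimension $k$ on a cube whose coordinates include $[M]\times[n]$, and fix $z\in\{\pm1\}^M$. For a uniform selector $a$, the property*
$$\|u\|^2\le b_M\,\|u\,\mathbf 1[\omega^a\ne z]\|^2\qquad\text{for all }u\in U\tag{5}$$
*fails with probability at most $\dfrac{k}{M!}\Big(\dfrac{2\ln K}{\varepsilon^2n}\Big)^M$.*

*Proof.* We use induction on $M$. The cases $k=0$ and $M=0$ are trivial.

Let $\mathbf u(\omega)$ list an orthonormal basis of $U$, so that $|\mathbf u|^2\le K$. For each coordinate $j$ put $A_j=\mathbb E[\omega_j\mathbf u\mathbf u^T]$. We first show that
$$\sum_j\operatorname{tr}A_j^2\le2k\ln K.\tag{6}$$
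Let $Z(\omega)=\sum_j(\omega_jA_j-A_j^2/2)$. As in [14], apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ to one summand at a time. Since $\cosh(A_j)e^{-A_j^2/2}\preceq I$, this gives $\mathbb E\operatorname{tr}e^Z\le k$. Jensen's inequality for the density $|\mathbf u|^2/k$ now yields
$$\tfrac12\sum_j\operatorname{tr}A_j^2=\mathbb E[\mathbf u^TZ\mathbf u]\le\mathbb E\big[|\mathbf u|^2\lambda_{\max}(Z)\big]\le k\ln\Big(\tfrac Kk\,\mathbb E\operatorname{tr}e^Z\Big)\le k\ln K.$$

By (6), some block $i$ has $\sum_{p\in[n]}\operatorname{tr}A_{(i,p)}^2\le2k\ln K/M$. Expose $a_i$ and put $A=z_iA_{(i,a_i)}$. Let $\mathbf 1_+$ and $\mathbf 1_-$ indicate the half-cubes $\omega_{i,a_i}=z_i$ and $\omega_{i,a_i}=-z_i$. On $U$, the quadratic forms $\|u\mathbf 1_\pm\|^2$ have matrices $(I\pm A)/2$.

Write $U=U'\oplus U''$, where $U'$ is spanned by the eigenvectors of $A$ with eigenvalue greater than $\varepsilon$, and $U''$ by the others. This decomposition is orthogonal for both forms. Since $\dim U'\le\operatorname{tr}A^2/\varepsilon^2$,
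$$\mathbb E_{a_i}\dim U'\le\frac{2k\ln K}{M\varepsilon^2n}.$$
Every function in $U'$ has at least half of its squared norm on the first half-cube. So the restriction of $U'$ to that half-cube is $K$-flat. By induction it satisfies (5) for the other $M-1$ blocks, except with the total probability claimed in the lemma.

Suppose it does, and let $u=u'+u''\in U$. Put $\lambda_+=\|u\mathbf 1_+\mathbf 1[\omega^a\ne z]\|$ and $\lambda_-=\|u\mathbf 1_-\|$. Since $\beta-1=(1+\varepsilon)/(1-\varepsilon)$, we have
$$\|u''\mathbf 1_+\|^2\le(\beta-1)\|u''\mathbf 1_-\|^2\le(\beta-1)\lambda_-^2 .$$
The induction hypothesis, applied to $u'=u-u''$, then gives
$$\|u'\mathbf 1_+\|^2\le b_{M-1}\big(\lambda_++\sqrt{\beta-1}\,\lambda_-\big)^2\le\beta\, b_{M-1}(\lambda_+^2+\lambda_-^2).$$
Adding these two bounds and $\lambda_-^2$, we get $\|u\|^2\le\beta(b_{M-1}+1)(\lambda_+^2+\lambda_-^2)$. This is (5). ∎

Given $\varepsilon$ and $M$, we define
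$$t=\lfloor\varepsilon M\rfloor,\qquad J=\sum_{j\le t}\binom Mj,\qquad L=3(1-\varepsilon)^{-M}.$$

**Theorem 4.** *For every $0<\varepsilon<1$ there is $n$ with the following property. Let $M\ge1$, $r\le2^M$ and $f:\{\pm1\}^{[M]\times[n]}\to\mathbb R^r$. There are a selector $a$ and a function $w$ with values in $[0,1]$ and $\Pr[w\ne1]\le8^{-M}$, such that*
$$B(z):=\mathbb E[w^2ff^T\mid\omega^a=z]=P(z)N(z)P(z)^T\qquad\text{for all }z\in\{\pm1\}^M,$$
*where*

- *$P$ is an $r\times R$ matrix with entries of degree at most $t$, and $R\le rJ$,*
- *$0\prec N(z)\preceq LI$ for all $z$, and $\mathbb E\operatorname{tr}N^{-1}\le2R$.*

*Proof.* Let $U_0$ be spanned by the products of a component of $f$ and a transversal monomial of degree less than $M-t$. Then $\dim U_0\le4^Mn^{(1-\varepsilon)M}$. Lemma 2 with $K=(32n)^M$ gives $w$ such that $U=wU_0$ is $K$-flat and $\Pr[w\neq1]\le 8^{-M}$. By Lemma 3 and $M!\ge(M/e)^M$, the probability that (5) fails for some $z$ is at most
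$$\Big(\frac{16e\ln(32n)}{\varepsilon^2n^{\varepsilon}}\Big)^M.$$
Choose $n$ so that the base is less than $1$, and fix $a$ for which (5) holds for every $z$.

Let $\Gamma$ be the space of maps $\sigma:\{\pm1\}^M\to\mathbb R^r$ of degree at most $t$ with $\sigma(z)\in\operatorname{range}B(z)$ for all $z$. Give it the Euclidean norm $\|\sigma\|_\Gamma^2=\mathbb E[\sigma^TB^+\sigma]$. Let the columns of $P$ form an orthonormal basis of $\Gamma$. Then $R\le rJ$ and $\mathbb E\operatorname{tr}(P^TB^+P)=R$. We claim that
$$B(z)\preceq L\,P(z)P(z)^T\qquad\text{for all }z.\tag{7}$$

Fix $z^0$ and a vector $c$ with $c^TB(z^0)c=1$. Let $g=w\,(c^Tf)\,\mathbf 1[\omega^a=z^0]$, so that $\|g\|^2=2^{-M}$. By (5), the functional $u\mathbf 1[\omega^a\ne z^0]\mapsto-\langle g,u\rangle$, for $u\in U$, is well defined. Its squared norm is at most $b_M2^{-M}\le2(1-\varepsilon)^{-M}$. Hence there is $g'$, vanishing where $\omega^a=z^0$, such that
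$$g+g'\perp U,\qquad\|g+g'\|^2\le L.$$
Define
$$\xi=(g+g')\prod_{i\in[M]}z^0_i\,\omega_{i,a_i},\qquad\sigma(z)=\mathbb E[\xi wf\mid\omega^a=z].$$
For $|S|>t$, the coefficient of $z_S$ in $\sigma$ is $\pm\mathbb E[(g+g')\,wf\prod_{i\notin S}\omega_{i,a_i}]$. It vanishes because $g+g'\perp U$. By Cauchy–Schwarz, $\sigma(z)\sigma(z)^T\preceq\mathbb E[\xi^2\mid\omega^a=z]\,B(z)$. Thus $\sigma\in\Gamma$ and $\|\sigma\|_\Gamma^2\le L$. Also $c^T\sigma(z^0)=1$. Expanding $\sigma$ in the columns of $P$ gives $1\le L\,|P(z^0)^Tc|^2$, which proves (7).

By (7) and the definition of $\Gamma$, the matrices $B(z)$ and $P(z)$ have the same range. Put
$$N=P^+B(P^+)^T+(I-P^+P).$$
Then $PNP^T=B$ and $0\prec N\preceq LI$. Finally, $N^{-1}=P^TB^+P+(I-P^+P)$ has mean trace at most $2R$. ∎

We also need an approximation by squares of low degree. Statements of this kind underlie the lower bounds with a margin, beginning with [4], and we claim no novelty for this step. The estimate on square roots below is of Powers–Størmer type.

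**Lemma 5.** *Let $B$ map $\{\pm1\}^{[m]\times[n]}$ to positive semidefinite matrices. For each selector $a$ there is a positive semidefinite block matrix $Y^a=(Y^a_{S,T})_{S,T\subseteq[m]}$ such that*
$$\mathbb E[B(z)\mid z^a=\zeta]=\sum_{S,T}n^{-(|S|+|T|)/4}\zeta_S\zeta_T\,Y^a_{S,T},\qquad\mathbb E_a\|Y^a\|_F^2\le2^m\,\mathbb E\|B\|_F^2 .$$

*Proof.* First let $m=1$. Put $B_0=\mathbb EB$ and $B_a=\mathbb E[z_aB]$. Let $C\pm C'$ be the positive semidefinite square roots of $B_0\pm B_a$. Then $B_0=C^2+C'^2$ and $B_a=CC'+C'C$.

Work in an eigenbasis of $C'$, with eigenvalues $\mu_j$. There $C_{jj}\ge|\mu_j|$, so $|(B_a)_{jj}|\ge2\mu_j^2$. Hence $\|C'^2\|_F\le\|B_a\|_F/2$.

Let $Z$ be the matrix $C$ stacked on $n^{1/4}C'$, and put $Y^a=ZZ^T$. The required identity holds, and
$$\|Y^a\|_F=\|Z^TZ\|_F=\|B_0+(\sqrt n-1)C'^2\|_F\le\|B_0\|_F+\sqrt n\,\|B_a\|_F .$$
By Bessel's inequality, $\mathbb E_a\|Y^a\|_F^2\le2\big(\|B_0\|_F^2+\sum_a\|B_a\|_F^2\big)\le2\,\mathbb E\|B\|_F^2$.

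For general $m$, apply this construction to the first block, for each value of the other blocks. The result is a positive semidefinite function of the other blocks and does not depend on $a_2,\dots,a_m$. Apply the construction to this function and the second block, and so on. The identities compose because they are linear in the block matrices. ∎

We define a *parity functional of order $d$* to be a linear functional $\tilde{\mathbb E}$ on the functions on $\{\pm1\}^m$ such that

- $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\zeta_S\in\{0,\pm1\}$ for all $S$, and
- $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le d$.

A function $h$ is *null* if $\deg h\le d$ and $\tilde{\mathbb E}h^2=0$. The density $\Theta=\sum_S(\tilde{\mathbb E}\zeta_S)\zeta_S$ satisfies $|\Theta|\le2^m$. If $h$ is null, Cauchy–Schwarz gives $\mathbb E[\Theta h\zeta_S]=0$ for $|S|\le d$. Therefore
$$\deg(\zeta_{[m]}\Theta h)<m-d\qquad\text{for every null }h.\tag{8}$$

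For a selector $a$ and a function $g$ on $\{\pm1\}^{[m]\times[n]}$, we define $\tilde{\mathbb E}_ag=\mathbb E[\Theta(\omega^a)g]$. Expanding in the unselected coordinates,
$$g=\sum_T\omega_Th_T(\omega^a),\qquad\tilde{\mathbb E}_ag^2=\sum_T\tilde{\mathbb E}h_T^2.\tag{9}$$
So $\tilde{\mathbb E}_a$ is also a parity functional of order $d$. If $g$ is null for it, then every $h_T$ is null.

**Theorem 6.** *For every $0<\alpha<1$ there is $n$ such that the following holds for all large $m$. Let $\tilde{\mathbb E}$ be a parity functional of order $d=\lfloor\alpha m\rfloor$ on $\{\pm1\}^m$. Let $\mathcal V$ be a space of functions on $\{\pm1\}^{[m]\times[n]}$ with $\dim\mathcal V\le2^m$. Then there is a selector $a^*$ for which no identity*
$$F+\sum_if_i^2=\sum_jg_j\,h_j(\omega^{a^*})\tag{10}$$
*holds with $f_i,g_j\in\mathcal V$, all $h_j$ null, $0\le F\le1$ and $\tilde{\mathbb E}_{a^*}F\ge2^{-m}$.*

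*Proof.* Let $n_2=\lceil2^{48/\alpha}\rceil$, so that $n_2^{-(d+1)}\le2^{-48m}$, and let $M=mn_2$. Choose $\varepsilon>0$, depending only on $\alpha$, such that $t\le d$, $J\le2^m$ and $L\le2^m$ for large $m$. Let $n_1$ be given by Theorem 4, and put $n=n_2n_1$.

View the coordinates as $M$ blocks of size $n_1$, indexed by $[m]\times[n_2]$. Apply Theorem 4 to a vector $f$ listing a basis of $\mathcal V$. We obtain $w$, a selector $a'$, and matrices $P(z)$, $N(z)$ with $R\le2^{2m}$, where $z\in\{\pm1\}^{[m]\times[n_2]}$. We will choose $a\in[n_2]^m$ and define $a^*$ by $\omega^{a^*}=(\omega^{a'})^a$.

*Choice of $a$.* Put $\gamma=2^{-5m}$, and let $\mathcal Z$ be the set of $z$ with $N(z)\not\succeq\gamma I$. By Markov's inequality, $\Pr[\mathcal Z]\le2R\gamma\le2^{1-3m}$. The matrix $N_0=N-\gamma(1-\mathbf 1_{\mathcal Z})I$ satisfies $0\preceq N_0\preceq LI$.

Let $\mu(z)$ list the $J$ monomials of degree at most $t$. Apply Lemma 5 to $N_0\otimes\mu\mu^T$, whose Frobenius norm is at most $\sqrt R\,LJ\le2^{3m}$. Except with probability $2^{-m}$ over $a$,
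$$\|Y^a\|_F\le2^{4m}.\tag{11}$$

Let $\mathcal F$ consist of the entries of $N$ and the components of $\mathbb E[w^2f\mid\omega^{a'}=z]$. Let $\mathcal U$ be spanned by the products $\phi\,z_Tz_{T'}z_W$, where $\phi\in\mathcal F$, $|T|,|T'|\le t$, and $z_W$ is transversal of degree less than $m-d$. Then
$$\dim\mathcal U\le(R^2+2^m)\,J^2\,2^mn_2^{m-d-1}\le2^{-40m}n_2^m .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal U$. The $n_2^m$ monomials $\chi_a=\prod_iz_{i,a_i}$ are orthonormal, so $\sum_a\|\Pi\chi_a\|^2\le\dim\mathcal U$. Except with probability $2^{-2m}$,
$$\|\Pi\chi_a\|\le2^{-19m}.\tag{12}$$
Fix $a$ satisfying (11) and (12), and suppose that (10) holds.

*Removal of the null parts.* Write $f_i=c_i^Tf$ and $p_i=P^Tc_i$. Multiply (10) by $w^2$ and condition on $\omega^{a'}=z$. This gives
$$\bar F+\sum_ip_i^TNp_i=\sum_j\bar g_j\,h_j(z^a),$$
where $\bar g_j\in\operatorname{span}\mathcal F$, $0\le\bar F\le1$, and $\tilde{\mathbb E}_a\bar F\ge2^{-m}-2^m8^{-M}\ge\gamma$.

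The matrix $\tilde{\mathbb E}_a[\mu\mu^T]$ is the Gram matrix of unit vectors, any two of which are orthogonal or equal up to sign. Its nonzero eigenvalues are therefore at least $1$. Split the coefficient vector of each component of $p_i$ along the range and the kernel of this matrix. This gives $p_i=p_i'+p_i''$, where both parts have degree at most $t$, the components of $p_i''$ are null, and $\tilde{\mathbb E}_a|p_i'|^2\ge\|p_i'\|^2$. Define
$$\Psi:=\bar F+\sum_ip_i'^TNp_i'=\sum_j\bar g_j\,h_j(z^a)-\sum_ip_i''^TN(2p_i'+p_i''),\tag{13}$$
and $\Sigma=1+\sum_i\|p_i'\|^2$. Every $p$ of degree at most $t$ satisfies $|p(z)|^2\le J\|p\|^2$. Hence $|\Psi|\le2^{2m}\Sigma$. We estimate $\tilde{\mathbb E}_a\Psi$ from each side of (13).

*Lower bound.* Let $p$ be one of the $p_i'$, with coefficient vector $c$, so that $|c|=\|p\|$. By Lemma 5,
$$\tilde{\mathbb E}_a[p^TN_0p]=\sum_{S,T}n_2^{-(|S|+|T|)/4}\,\tilde{\mathbb E}[\zeta_S\zeta_T]\;c^TY^a_{S,T}c .$$
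The terms with $|S|,|T|\le d$ sum to an inner product of two positive semidefinite matrices, which is nonnegative. By (11), the other terms have total absolute value at most $4^m2^{-12m}2^{4m}\|p\|^2=2^{-6m}\|p\|^2$. Also,
$$\big|\tilde{\mathbb E}_a[\mathbf 1_{\mathcal Z}|p|^2]\big|\le2^m\,2^{1-3m}J\|p\|^2\le\tfrac14\|p\|^2.$$
Hence $\tilde{\mathbb E}_a[p^TNp]\ge(\tfrac34\gamma-2^{-6m})\|p\|^2\ge\tfrac\gamma2\|p\|^2$. Summing, we obtain
$$\tilde{\mathbb E}_a\Psi\ge2^{-5m-1}\Sigma .$$

*Upper bound.* By (9), the right side of (13) is a linear combination of functions $\phi\,z_Tz_{T'}h(z^a)$ with $\phi\in\mathcal F$, $|T|,|T'|\le t$ and $h$ null. By (8), $\chi_a\Theta(z^a)\Psi\in\mathcal U$, however large the coefficients of this combination are. So (12) gives
$$\tilde{\mathbb E}_a\Psi=\langle\Pi\chi_a,\ \chi_a\Theta(z^a)\Psi\rangle\le2^{-19m}\,2^m\,2^{2m}\Sigma=2^{-16m}\Sigma .$$
The two bounds contradict each other. ∎

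The upper bound is a quantitative form of the rank method of Razborov [15] and of Pitassi and Robere [16].

Parity functionals come from the following construction of Grigoriev [17] and Schoenebeck [18]. We define a *constraint* to be a consistent system of equations $\zeta_S=\pm1$. Its *checks* are the equations with $S\ne\emptyset$ that it implies. A family of constraints is *$\rho$-expanding* if, for all $j\le\rho m$, every product of $j$ checks from distinct constraints has at least $j/2$ variables after cancelling squares.

**Lemma 7.** *A $\rho$-expanding family with $\rho m\ge2$ has a parity functional of order $d=\lfloor\rho m/16\rfloor$ with $\tilde{\mathbb E}\zeta_S=\delta$ for every check $\zeta_S=\delta$.*

*Proof.* Call an equation *derived* if it is a product, possibly empty, of at most $\rho m/2$ checks from distinct constraints. The product of two checks of one constraint is a check or the equation $1=1$. By expansion, two derived equations with the same left side therefore coincide. Put $\tilde{\mathbb E}\zeta_S=\delta$ if $\zeta_S=\delta$ is derived, and $\tilde{\mathbb E}\zeta_S=0$ if there is no such $\delta$.

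For $|S|,|T|\le d$, write $S\sim T$ if $\tilde{\mathbb E}[\zeta_S\zeta_T]\ne0$. By expansion, the corresponding derived equation uses at most $4d$ constraints. A product of two such equations uses at most $8d\le\rho m/2$ constraints, so it is derived. Thus $\sim$ is an equivalence relation and the signs multiply. The matrix $(\tilde{\mathbb E}[\zeta_S\zeta_T])_{|S|,|T|\le d}$ is then block diagonal with blocks of the form $\sigma\sigma^T$. ∎

Before returning to RSA, we record the consequence for the problems in [8, 9]. Let $\varphi$ be a monotone Boolean function of subsets of a ground set. For $\varphi(A)=1$ and $\varphi(A')=0$ we define $S_{\varphi,\eta}(A,A')=|A\setminus A'|-\eta$. The *positive semidefinite rank* of this matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(Z_AX_{A'})$ with $r\times r$ positive semidefinite factors.

**Theorem 8.** *There is an explicit family of monotone functions $\varphi$ of $\nu$ variables, computable in polynomial time, such that $S_{\varphi,\eta}$ has positive semidefinite rank $2^{\Omega(\nu)}$, uniformly for $0<\eta\le1$.*

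*Proof.* Take explicit regular graphs of constant degree $\Delta$ in which every set of $j$ vertices, up to half of all vertices, is left by at least $j/2$ edges [19]. Put a variable on each of the $m$ edges. Require the product of the variables at a vertex to be $-1$ at one vertex and $1$ at all others. These equations are inconsistent and form a $(1/\Delta)$-expanding family. Take the functional of Lemma 7 and the corresponding $n$ from Theorem 6.

Replace each equation by its $n^\Delta$ versions in the variables $\omega_{i,p}$, obtaining $\nu=\Theta(m)$ equations. Let $\varphi(A)=1$ if the set $A$ of equations is inconsistent. Let $A_a$ be the original system in the variables $\omega^a$, and let $A'_\omega$ be the set of equations satisfied by $\omega$. Then $|A_a\setminus A'_\omega|$ is a sum of null functions $(1-\delta\zeta_S)/2$ evaluated at $\omega^a$.

Given a factorization of order $r$, let $\mathcal V$ be spanned by $1$ and the entries of $X_{A'_\omega}^{1/2}$. Since $\operatorname{tr}(ZX)=\|Z^{1/2}X^{1/2}\|_F^2$, dividing the factorization by $\eta$ gives (10) with $F=1$ for every selector. Hence $r^2+1>2^m$. ∎

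Nonnegative rank is at least positive semidefinite rank, so Theorem 8 contains the bound for monotone linear programs sought in [8, 9].

We now construct the hard conflict graphs. Let $q\ge4$ be a power of two and $k=q-1$. Let $\mathcal C\subseteq\{\pm1\}^k$ be the group of the $q$ characters of $\mathbb F_2^{\log_2q}$, restricted to the nonzero vectors. Split $m=km'$ variables into $k$ parts of size $m'$. We define a *$\mathcal C$-constraint* $e$ to require that a $k$-tuple of variables, whose $i$-th member comes from part $i$, lies in a given coset of $\mathcal C$. The coordinates of a random word of $\mathcal C$ are uniform and pairwise independent, so every check has at least three variables.

For a family of such constraints, we define a graph $H$ whose vertices are the pairs $(e,\sigma)$ with $\sigma$ in the coset of $e$. Two vertices are adjacent if they give different values to some variable. This is the graph of [20], used with pairwise independent codes as in [21, 22].

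**Lemma 9.** *There are $\Delta,\rho>0$, depending only on $q$, such that for all large $m'$ some $\rho$-expanding family of $\Delta m'$ $\mathcal C$-constraints has a graph $H$ with maximum degree at most $qk\Delta$ and $\chi(H)\ge2^k$.*

*Proof.* In each of $\Delta$ independent rounds, order every part at random and form $m'$ tuples from the variables in equal positions. Choose all cosets independently and uniformly. Each variable lies in $\Delta$ constraints, which gives the degree bound.

Put $\eta=q/(2^k-1)-q/2^k$ and $\Delta=\lceil k/\eta^2\rceil$. By Hoeffding's inequality, except with probability $2^me^{-2m}$, every assignment satisfies fewer than $q\Delta m'/(2^k-1)$ constraints. The vertices of a stable set of $H$ belong to distinct, simultaneously satisfiable constraints. As $H$ has $q\Delta m'$ vertices, $\chi(H)>2^k-1$.

Next, expose the variables of $j\le m'/2$ given constraints one at a time. Each repeats an earlier one with conditional probability at most $2j/m'$. The probability that some $j$ constraints have at least $5j/4$ repetitions is therefore at most
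$$(e\Delta m'/j)^j\,2^{kj}\,(2j/m')^{5j/4}.$$
For small $\rho$ this is at most $4^{-j}$ for all $1\le j\le\rho m$, and these bounds sum to less than $1/3$. So some outcome avoids all the bad events.

For this outcome, $j\le\rho m$ checks from distinct constraints contain at least $3j$ occurrences of variables. At most $5j/2$ of these belong to variables occurring more than once. Hence at least $j/2$ variables remain in the product. ∎

To force the routes we sparsify $H$, in the manner of [23]. The connection between unique routes and increasing edge labels appears in [24].

**Lemma 10.** *For all positive integers $\Delta'$ and $h$ there is $\kappa$ with the following property. Let $H$ have maximum degree at most $\Delta'$ and $\chi(H)>h$. Then there is an acyclic network with demand set $V(H)\times[\kappa]$ such that*

- *each demand has exactly one route, and each arc lies on at most two routes,*
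- *demands in conflict lie over adjacent vertices of $H$, and*
- *the conflict graph has chromatic number greater than $h$.*

*Proof.* Orient the edges of $H$ and partition them into $2\Delta'$ matchings. For each matching choose $8h^2$ random permutations of $[\kappa_0]$, all independent. Label all these permutations by $1,\dots,\Lambda$.

Except with probability $2\Delta'4^{\kappa_0}e^{-2\kappa_0}$, the following holds for every matching and all sets $A,A'$ of at least $\kappa_0/(2h)$ points: some permutation of the matching maps a point of $A$ into $A'$.

Call a point *bad* if it is fixed by a nonempty composition of the permutations or their inverses, applied with strictly increasing labels. Each such composition is a uniform permutation, so the expected number of bad points is at most $3^\Lambda$. For large $\kappa_0$, fix permutations with the property above and with $\kappa\ge\kappa_0/2$ good points. This choice does not depend on $H$.

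For each oriented edge $uu'$ and each permutation $\pi$ of its matching, join $(u,p)$ to $(u',\pi(p))$ whenever both points are good. Give this edge the label of $\pi$. In the resulting graph $H'$, the edges at a vertex have distinct labels, and no nonempty closed walk has strictly increasing labels. A proper $h$-coloring of $H'$ would give a proper coloring of $H$, by taking a most frequent color over each vertex. So $\chi(H')>h$.

Create node-disjoint arcs, one for each edge of $H'$. Give each vertex of $H'$ its own source and target. Add private arcs leading from this source to this target through the arcs of the incident edges, in order of label. The network is acyclic because labels increase along paths. Along any route of a demand, the changes in the owner of the private arcs trace a closed walk in $H'$ with strictly increasing labels. There are thus no changes, the route is unique, and the conflict graph is $H'$. ∎

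*Proof of Theorem 1.* Take the family and the graph $H$ of Lemma 9, and the functional $\tilde{\mathbb E}$ of order $d$ of Lemma 7. Take $n$ from Theorem 6 with $\alpha=\rho/16$, and $\kappa$ from Lemma 10 with $h=2^k-1$. Choose $m'$ maximal with $q\Delta m'\kappa n^k\le|D|$. Then $m=km'=\Theta(|D|)$, with constants depending only on $q$.

*A family of points of $RP(D,\bar s)$.* Index demands by the tuples $(e,\sigma,p,b)$, where $(e,\sigma)\in V(H)$, $p\in[\kappa]$, and $b\in[n]^k$ picks one coordinate in the block of each variable of $e$. Some demands may be left over.

For $\omega\in\{\pm1\}^{[m]\times[n]}$, let $\omega^b\in\{\pm1\}^k$ be the picked coordinates. Give the demand $(e,\sigma,p,b)$ the color $\sigma\omega^b$ if this coordinatewise product lies in $\mathcal C$. In all other cases, and for leftover demands, use the identity of $\mathcal C$. Number the colors $0,\dots,q-1$ and put
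$$\ell_i(\omega)=v_{\max}\cdot\operatorname{color}(i),\qquad x_{ij}(\omega)=\mathbf 1[\operatorname{color}(i)<\operatorname{color}(j)].$$
This is a point of $RP(D,\bar s)$. The variables of any two demands depend on at most $2k$ coordinates of $\omega$.

*The network.* Suppose that $Q$ has size $r\le2^{m/4}$. Choose $X(\omega)\succeq0$ in $\mathcal L$ with $\pi(X(\omega))=(\ell(\omega),x(\omega))$, and choose $\tau>\max_\omega\operatorname{tr}X(\omega)$.

Fix $\theta>0$, depending only on $q$, such that for large $m$ we have $2\theta m\le d$ and at most $2^{m/4}$ monomials have degree at most $2\theta m$. We may assume $2k\le\theta m$. Let $\mathcal V$ be spanned by the products of these monomials with $1$, with $\sqrt{\tau-\operatorname{tr}X(\omega)}$, and with the entries of $X(\omega)^{1/2}$. Then $\dim\mathcal V\le2^m$.

Let $a$ be the selector given by Theorem 6. Build the network of Lemma 10 on the demands whose $b$ agrees with $a$, and give every other demand a separate arc. Item 1 holds. In any allocation, $\lfloor\ell_i/v_{\min}\rfloor$ is a proper coloring of the conflict graph. This gives item 2.

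*Local distributions.* On any set of at most $d$ coordinates, $\tilde{\mathbb E}_a$ is the expectation under a probability distribution, because an indicator equals its square. All Fourier coefficients of this distribution lie in $\{0,\pm1\}$, so it is uniform on a coset of a subgroup.

Call a subcube $C$ *admissible* if it fixes at most $\theta m$ coordinates and $\tilde{\mathbb E}_a\mathbf 1_C>0$. In that case $\tilde{\mathbb E}_a\mathbf 1_C\ge2^{-m}$. Call a linear inequality in the variables of two demands *certain on $C$* if, under these distributions, $(\ell(\omega),x(\omega))$ satisfies it with probability one given $C$. It then remains certain on admissible subcubes of $C$.

The inequalities (1)–(3) and $x\ge0$ are certain on every admissible subcube. So is $x_{ij}+x_{ji}\ge1$ when $i$ and $j$ are in conflict. Indeed, let them lie over $(e,\sigma)$ and $(e',\sigma')$. With probability one, $\omega^a$ satisfies $e$ and $e'$. The two colors then differ in the coordinate of any variable on which $\sigma$ and $\sigma'$ disagree.

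*Claim. If $C$ is admissible, then every finite list of inequalities $g\ge0$ that are certain on $C$ is satisfied by a point of $Q$.*

Suppose not. Then the compact set $\{X\succeq0:\operatorname{tr}X\le\tau\}$ misses the polyhedron $\{X\in\mathcal L:g(\pi(X))\ge0\text{ for all }g\}$. Take an affine function $\phi$ that is at least $1$ on the first set and at most $0$ on the second.

Write $\phi(X)-1=\operatorname{tr}(AX)+\lambda(\tau-\operatorname{tr}X)$. Evaluating at $0$ and at the rank-one matrices of trace $\tau$ shows that $\lambda\ge0$ and $A\succeq0$. By Farkas' lemma, $-\phi=\lambda_0+\sum_g\lambda_g\,g\circ\pi$ on $\mathcal L$, with nonnegative multipliers.

Evaluate at $X=X(\omega)$, split each $g$ into its positive and negative parts, and multiply by $\mathbf 1_C$:
$$\mathbf 1_C+\mathbf 1_C\Big(\|A^{1/2}X^{1/2}\|_F^2+\lambda(\tau-\operatorname{tr}X)+\lambda_0+\sum_g\lambda_gg^+\Big)=\sum_g\lambda_g\mathbf 1_Cg^- .$$
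Each of the functions $\mathbf 1_C\sqrt{g^+}$ and $\mathbf 1_Cg^-$ depends on at most $2\theta m$ coordinates. So the second term on the left is a sum of squares from $\mathcal V$. Certainty means that $\mathbf 1_Cg^-$ is null for $\tilde{\mathbb E}_a$. By (9), the identity has the form (10) with $F=\mathbf 1_C$. This contradicts the choice of $a$ and proves the claim.

Apply the claim to the whole cube and the inequalities listed before it. Together with the incidence vector $y$ of the routes, the resulting point satisfies (1)–(4). This gives item 3.

*Branching.* Walk down a refutation tree, keeping $y$ fixed. We maintain an admissible subcube $C$, initially the whole cube, on which all branching inequalities met so far are certain.

At a branching on $y$, follow the branch satisfied by the routes. At any other branching, if one branch is certain on $C$, follow it. Otherwise make a *random move*: sample the at most $2k$ coordinates that determine the branching variable, conditionally on $C$, fix them in $C$, and follow the branch they satisfy. The conditional distribution is uniform on its support, so a random move takes each branch with probability at most $1-4^{-k}$.

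Stop after $j=\lfloor\theta m/(2k)\rfloor$ random moves. Throughout the walk $C$ stays admissible, so by the claim the walk never reaches a leaf. It therefore makes all $j$ random moves, and it stops at any given node with probability at most $(1-4^{-k})^j$. The tree thus has at least $(1-4^{-k})^{-j}=2^{\Omega(|D|)}$ nodes. Taking $c$ small enough completes the proof. ∎

The algebraic structure of our instances can be refuted by Gaussian elimination over $\mathbb F_2$. A natural next step is therefore to look for efficiently separable inequalities for $RP(D,\bar s)$ that express parity arguments and have no small semidefinite formulation. We also leave open whether Theorem 1 extends to three slots with unit volumes, and to branching on general disjunctions.

## References

[1] F. Bertero, H. Kerivin, J. Marenco, A. Wagler, A polyhedral study of a relaxation of the routing and spectrum allocation problem, Procedia Computer Science 223 (2023) 391–393.

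[2] F. Bertero, M. Bianchetti, J. Marenco, Integer programming models for the routing and spectrum allocation problem, TOP 26 (2018) 465–488.

[3] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998) 3–44.

[4] J. R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in: STOC, 2015.

[5] P. K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: STOC, 2017.

[6] P. K. Kothari, A. D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300 (2026).

[7] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).

[8] M. de Oliveira Oliveira, P. Pudlák, Representations of monotone Boolean functions by linear programs, ACM Transactions on Computation Theory 11 (4) (2019).

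[9] P. Hrubeš, On ε-sensitive monotone computations, Computational Complexity 29 (2020).

[10] F. Part, Nonnegative rank bounds for the algebraic monotone calculus, arXiv:2611.01055 (2026).

[11] K. Sheshadri, Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares, arXiv:2607.23471 (2026).

[12] M. Gläser, M. E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, arXiv:2308.04320 (2023).

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, in: ITCS, 2015.

[14] R. I. Oliveira, Sums of random Hermitian matrices and an inequality by Rudelson, Electronic Communications in Probability 15 (2010) 203–212.

[15] A. A. Razborov, Applications of matrix methods to the theory of lower bounds in computational complexity, Combinatorica 10 (1990) 81–93.

[16] T. Pitassi, R. Robere, Strongly exponential lower bounds for monotone computation, in: STOC, 2017.

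[17] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoretical Computer Science 259 (2001) 613–622.

[18] G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, in: FOCS, 2008.

[19] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bulletin of the AMS 43 (2006) 439–561.

[20] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, Interactive proofs and the hardness of approximating cliques, Journal of the ACM 43 (1996) 268–292.

[21] M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, in: STOC, 2009.

[22] S. O. Chan, Approximation resistance from pairwise-independent subgroups, Journal of the ACM 63 (3) (2016).

[23] J. Nešetřil, V. Rödl, Chromatically optimal rigid graphs, Journal of Combinatorial Theory, Series B 46 (1989) 133–141.

[24] J. Araujo, N. Cohen, F. Giroire, F. Havet, Good edge-labelling of graphs, Discrete Applied Mathematics 160 (2012) 2502–2513.
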